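\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\Large\bf Optimal rates for all rank correlations under measurement error, with applications to testing for relevant dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank correlations are used in order to avoid modelling the dependence between variables. We determine how well they can be recovered from data with additive measurement error when the copula is completely arbitrary and only the marginal distribution functions are assumed to have $r\ge1$ bounded derivatives.

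We obtain the exact minimax rate of every rank-based $U$-statistic parameter, of any degree and in any dimension. It depends on the parameter through a single index $k\in\{1,2,\dots,\infty\}$, which is computed from the kernel in finitely many steps. With $\ell=\min(k,r)$, the rate is $(\log n)^{-\ell/2}$ for normal errors and
$n^{-1/2}+n^{-r/(2r+2\beta-2)}+n^{-2\ell/(4\beta+1)}$
for errors whose characteristic function decays like $|t|^{-\beta}$. Kendall's $\tau$, Hoeffding's $D$ and the Bergsma--Dassios $\tau^*$ have index $1$, the Blum--Kiefer--Rosenblatt coefficient has index $2$, and Spearman's $\rho$ has index $\infty$. Every index occurs, and the index is infinite exactly for polynomials in finitely many moments of the copula. Hence no rank parameter that characterizes independence can be estimated at a polynomial rate under normal errors. We also derive optimal tests of relevant hypotheses, and a pivotal limit theorem for Kendall's $\tau$ that holds for every copula.
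\end{abstract}

\section{Introduction}

In the additive measurement error model one observes
\begin{equation}\label{model}
Z_j=X_j+\epsilon_j,\qquad j=1,\dots,n.
\end{equation}
The $X_j\in\R^d$ are i.i.d.\ with unknown law $\mu$, and the errors are i.i.d., independent of the $X_j$, with known density $\psi$. Most of the theory for \eqref{model} concerns the density of $\mu$. This paper concerns its rank correlations.

\medskip
\textbf{The question comes from Bastian and Bissantz \cite{BB},} who ask whether the surface gravity of Hot Jupiters and the activity of their host stars are correlated to a practically relevant degree. For a $U$-statistic parameter $\theta$ they test
\begin{equation}\label{hyp}
H_0(\Delta):|\theta|\le\Delta\qquad\text{against}\qquad H_1(\Delta):|\theta|>\Delta
\end{equation}
by plugging a deconvolution density estimator into $\theta$. They assume ordinary smooth errors and a twice differentiable joint density, and they treat Kendall's $\tau$ and Spearman's $\rho$ alike. This leaves open what accuracy is attainable, what happens for normal errors, and whether the choice of coefficient matters. Moreover, smoothness of the joint density restricts the dependence under study. It excludes, for instance, an exact functional relation within a subpopulation.

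\medskip
\textbf{Our Contributions:}\\
We answer these questions for all rank parameters at once, with no assumption on the copula. We attach to each parameter an index $k$ and show that it determines the minimax rate, with no logarithmic gap and independently of the dimension (Theorems \ref{main} and \ref{known}). We then describe the index analytically and identify the parameters for which it is infinite (Theorem \ref{structure}).

The choice of coefficient matters a great deal. Under bivariate Laplace errors the optimal rate for Kendall's $\tau$ is $n^{-2/9}$, even if the marginals are known, whereas for Spearman's $\rho$ it approaches $n^{-1/2}$ as the marginals become smoother. Under normal errors and known normal marginals, the rate for $\tau$ is $(\log n)^{-1/2}$, while $\rho$ can be estimable at rate $n^{-1/2}$. Corollary \ref{tests} carries the minimax rates over to the testing problem \eqref{hyp}. For Kendall's $\tau$ we also give an asymptotically exact test that needs no resampling (Theorem \ref{clt}).

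\medskip
\underline{On the technical side}, everything rests on one observation. Differentiating the influence function of a rank parameter in one coordinate forces one further sample point to tie with the argument in that coordinate. Either the other coordinates of this point are irrelevant, so that only a marginal density appears and we may differentiate again, or a conditional distribution appears, and then it appears \emph{linearly}. The index counts the steps until the second case occurs. Whatever its degree, a rank parameter therefore behaves at high frequencies like a quadratic functional in one variable. This gives the lower bounds. It also leads to an optimal estimator, which smooths the marginals and the joint law with different bandwidths.

\medskip
\textbf{Further Related Literature:}\\
Deconvolution kernels and their rates go back to \cite{SC,Fan}. For distribution functions and other linear functionals see \cite{HL,Pensky}. The closest minimax result that we know is due to Butucea \cite{But}. For $\int f^2$, with $f$ a univariate density of smoothness $s\le\beta+1/4$, she obtains the rate $n^{-4s/(4s+4\beta+1)}$. Our term $n^{-2k/(4\beta+1)}$ has this form, with $s=k/2$ and $\beta-k/2$ in place of $\beta$. We borrow two devices from the literature on quadratic functionals, namely the removal of diagonal terms and priors with random signs \cite{HM,BR,BM,But}. The net effect of rapid oscillations on iterated integrals is familiar from control theory \cite{SL}.

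\underline{For rank correlations}, Kitagawa, Nybom and Stuhler \cite{KNS} correct the bias by a small-variance approximation. The estimator of \cite{BB} is our starting point. We do not use their limit theorem, whose variance formula cannot be correct in general: it is positive for the kernel $1$, for which the estimator is constant. Without measurement error, Even-Zohar \cite{EZ} grades rank statistics by their degeneracy under independence. Our index is a different invariant. For example, the sample versions of $D$, $R$ and $\tau^*$ have the same null limit up to scale \cite{SDH}, but $R$ has a larger index than the other two.

\medskip
\textbf{Organization of the paper.}\\
Section \ref{results} contains the results, Section \ref{examples} computes the index of the standard coefficients, and Section \ref{proofs} contains the proofs.

\section{Results}\label{results}

Let $d\ge2$. A \emph{rank kernel} of degree $m$ is a symmetric function $\kappa$ of $m$ points of $\R^d$ that is defined in the absence of ties and depends only on the $d$ coordinatewise orderings of the points. For finite signed measures that give no mass to ties, put
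\[
\Theta(\nu_1,\dots,\nu_m)=\int\kappa\,d\nu_1\cdots d\nu_m .
\]
We call $\theta(\mu)=\Theta(\mu,\dots,\mu)$ a \emph{rank parameter}. It depends only on the copula of $\mu$, and we always assume that it is not constant. We write $\Phi_g(t)=\int e^{i\langle t,z\rangle}g(z)\,dz$.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(A1)] For an integer $r\ge1$ and some $L>0$, the law $\mu$ belongs to the class $\cP_r$ of all laws whose marginal distribution functions have weak derivatives with $\|F_i^{(a)}\|_\infty\le L$ for $1\le a\le r$.
\item[(A2)] One of the following holds.
\begin{enumerate}
\item[(OS)] For some $\beta>0$ and all multi-indices $\alpha$,
\[
|\Phi_\psi(t)|\ge c(1+|t|)^{-\beta},\qquad |\partial^\alpha\Phi_\psi(t)|\le c_\alpha(1+|t|)^{-\beta-|\alpha|}.
\]
\item[(G)] $\psi$ is a centred normal density.
\end{enumerate}
\item[(A3)] $K:\R\to\R$ is a kernel such that $\Phi_K$ is even, infinitely differentiable, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$.
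\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force throughout. Condition (A1) involves no moments, and $\mu$ may be singular. For $r=1$ it says only that the marginal densities are bounded. Condition (OS) is a differentiable version of the decay assumption in \cite{BB}. It holds with $\beta=2$ for the multivariate Laplace law, for which $\Phi_\psi(t)=(1+t^\top\Sigma t/2)^{-1}$. It does not hold for independent Laplace coordinates, which we do not treat. In (G) any nonsingular covariance matrix is allowed.

\medskip
\textbf{The index.} Fix a coordinate $i$ and write points as $z=(x,y)$, where $x$ is the $i$th coordinate and $y\in\R^{d-1}$ collects the others. A \emph{pointed kernel} is a function $\lambda(z;z^1,\dots,z^p)$ that depends only on orderings and is symmetric in its $p$ free arguments $z^1,\dots,z^p$. For $p\ge1$ its \emph{jump} is
\[
[\lambda](x,y,y';z^2,\dots,z^p)=\lambda\big((x+,y);(x,y'),z^2,\dots,z^p\big)-\lambda\big((x-,y);(x,y'),z^2,\dots,z^p\big).
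\]
If the jump does not depend on $y'$, it is a pointed kernel with $p-1$ free arguments. Start from
\[
\lambda_0((x,y);\cdot)=\kappa((x,y),\cdot)-\kappa((x,-\infty),\cdot),
\]
where all coordinates of $y$ are sent to $-\infty$. Put $\lambda_{a+1}=[\lambda_a]$ as long as this jump does not depend on $y'$. If $[\lambda_a]$ is the first jump that does, let $k_i=a+1$. If the free arguments run out first, let $k_i=\infty$. The \emph{index} of $\theta$ is
\[
k=\min_i k_i\in\{1,\dots,m-1\}\cup\{\infty\}.
\]
With $\ell=\min(k,r)$ define
\begin{equation}\label{rate}
\gamma_n=\begin{cases}\max\big\{n^{-1/2},\ n^{-r/(2r+2\beta-2)},\ n^{-2\ell/(4\beta+1)}\big\}&\text{under (OS)},\\[2pt]
(\log n)^{-\ell/2}&\text{under (G)}.\end{cases}
\end{equation}

\textbf{The estimator.} Let $D_h$ be the deconvolution kernel given by $\Phi_{D_h}(t)=\prod_i\Phi_K(ht_i)/\Phi_\psi(t)$. For an integrable function $\nu$ with marginals $M_i\nu$ let
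\[
\Pi\nu(z)=\nu(z)-\sum_{i=1}^dM_i\nu(z_i)\prod_{l\ne i}K(z_l).
\]
If $\int\nu=0$, then all marginals of $\Pi\nu$ vanish. For bandwidths $h\le b$ put
\begin{equation}\label{est}
\begin{split}
W_j&=D_b(\cdot-Z_j)+\Pi\big\{(D_h-D_b)(\cdot-Z_j)\big\},\\
\hat\theta&=\binom nm^{-1}\sum_{j_1<\dots<j_m}\Theta(W_{j_1},\dots,W_{j_m}).
\end{split}
\end{equation}
Thus the marginals are resolved at scale $b$ and the rest of the law at scale $h$. For $h=b$ and $m=2$ this is the estimator of \cite{BB} without its diagonal terms. Under (OS) let $h$ and $b$ be the smallest powers of $2$ with $h^\ell\ge\gamma_n$ and $b^r\ge\gamma_n$. Under (G) let $h=b=A(\log n)^{-1/2}$, with a large constant $A$.

\begin{theorem}\label{main}
For every rank parameter there are constants $c,\Lambda>0$ such that, for all large $n$,
\[
c^2\gamma_n^2\le\inf_{\tilde\theta}\sup_{\mu\in\cP_r}\E_\mu(\tilde\theta-\theta(\mu))^2\le\sup_{\mu\in\cP_r}\E_\mu(\hat\theta-\theta(\mu))^2\le\Lambda^2\gamma_n^2 .
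\]
The infimum is over all estimators.
\end{theorem}

For $r=1$ all rank parameters are equally hard. Smoother marginals do not improve the rate if $k=1$. The next result shows that the middle term in \eqref{rate} is the price of not knowing the marginals, while the terms involving $k$ are caused by the copula alone.

\begin{theorem}\label{known}
Let $\mu$ range over all laws whose marginals equal a given normal law. Under (OS) the minimax root mean squared error is of order $n^{-1/2}+n^{-2k/(4\beta+1)}$. Under (G) it is of order $(\log n)^{-k/2}$ whenever $k<\infty$.
\end{theorem}

For a copula $C$, regarded as a measure, let $I_C(z)=\int\kappa(z,\cdot)\,dC^{m-1}$. Up to an additive constant, $mI_C$ is the influence function of $\theta$ at $C$.

\begin{theorem}\label{structure}\
\begin{enumerate}
\item[(a)] We have $k_i\ge q$ if and only if $x\mapsto I_C(x,y)-I_C(x,0)$ is $q-1$ times continuously differentiable on $(0,1)$ for every copula $C$ and every $y$. In particular, $k$ does not depend on the kernel used to represent $\theta$.
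\item[(b)] We have $k=\infty$ if and only if $\theta$ is a polynomial in finitely many moments $\int\prod_iz_i^{a_i}\,dC(z)$ of the copula.
\item[(c)] If $\theta$ vanishes exactly under independence, then $k<\infty$.
\end{enumerate}
\end{theorem}

By (c) and Theorem \ref{known}, no rank parameter that characterizes independence can be estimated at a polynomial rate under normal errors, even with known normal marginals.

\subsection{Testing Relevant Hypotheses}

Consider the rule
\begin{equation}\label{rule}
\text{reject $H_0(\Delta)$ if }\ |\hat\theta|>\Delta+\Lambda\gamma_n/\sqrt\alpha .
\end{equation}

\begin{corollary}\label{tests}
For large $n$ the test \eqref{rule} has level $\alpha$ uniformly over $\cP_r$, and it has power at least $1-\alpha$ whenever $|\theta|\ge\Delta+2\Lambda\gamma_n/\sqrt\alpha$.

Conversely, the following holds for all but countably many $\Delta>0$ in the interior of the range of $\theta$. If $\alpha<\alpha'$, there is $c>0$ such that, for large $n$, every test of level $\alpha$ over $\cP_r$ has power at most $\alpha'$ at some $\mu\in\cP_r$ with $\theta(\mu)\ge\Delta+c\gamma_n$.
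\end{corollary}

The rule \eqref{rule} is rate optimal but conservative. For Kendall's $\tau$ there is an asymptotically exact alternative. Let $d=2$, let $h=b$ be a power of $2$, and put
\[
H_{jl}=\Theta(W_j,W_l),\qquad \hat\tau=\binom n2^{-1}\sum_{j<l}H_{jl},\qquad \hat s^2=\binom n2^{-2}\sum_{j<l}H_{jl}^2 .
\]

\begin{theorem}\label{clt}
Assume (OS) with $\beta\ge3/4$, and let $nh^{2\beta+1/2}\to0$ and $nh^{2\beta-1/2}\to\infty$. For every $\mu$ with bounded marginal densities,
\[
(\hat\tau-\tau)/\hat s\ \overset{d}{\longrightarrow}\ \mathcal N(0,1),
\]
and $\hat s$ is of exact order $n^{-1}h^{1/2-2\beta}$ in probability.
\end{theorem}

For $\Delta>0$, the probability that $|\hat\tau|>\Delta+z_{1-\alpha}\hat s$ therefore tends to $0$, $\alpha$ or $1$ according as $|\tau|$ is below, at or above $\Delta$. Here $z_{1-\alpha}$ is the standard normal quantile.

\medskip
\textbf{Remark: Confidence Intervals}\\
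The interval $\hat\theta\pm\Lambda\gamma_n/\sqrt\alpha$ has coverage at least $1-\alpha$ uniformly over $\cP_r$. The interval $\hat\tau\pm z_{1-\alpha/2}\hat s$ has asymptotic coverage $1-\alpha$ at each $\mu$ and does not require $L$. If $nh^{2\beta+1/2}\to0$ slowly, its length exceeds the minimax rate by an arbitrarily slowly growing factor.

\section{Examples}\label{examples}

Let $d=2$ and $E(u,v)=C(u,v)-uv$. We use Theorem \ref{structure}(a). Terms of an influence function that depend on one coordinate only can be ignored, and these include all terms that come from varying the marginals. The \emph{checkerboard} is the copula with $E(u,v)=e(u)e(v)$, where $e(u)=\min(u,1-u)$.

\medskip
\textbf{Kendall and Spearman.} For $\kappa=\sgn(x-x')\sgn(y-y')$ we find $[\lambda_0]=4\cdot\mathbf 1(y>y')$, so $\tau$ has index $1$. Spearman's $\rho=12\int uv\,dC-3$ has index $\infty$.

\medskip
\textbf{Blum--Kiefer--Rosenblatt and smoother variants.} Let $\mathcal Jg(u)=\int_0^ug$ and $\mathcal J^*g(u)=\int_u^1g$, and put
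\[
R_a=\iint\big\{(\mathcal J^{a-1}\otimes\mathcal J^{a-1})E\big\}^2du\,dv,\qquad a\ge1 .
\]
Each integration variable can be realized as a coordinate of a further independent observation from $C$, so $R_a$ is a rank parameter. It vanishes exactly under independence, and $R_1$ is the Blum--Kiefer--Rosenblatt coefficient $R$. Its influence function is $2(\mathcal T\otimes\mathcal T)E$ with $\mathcal T=\mathcal J^{*a}\mathcal J^{a-1}$. This always has $2a-1$ continuous derivatives in each variable. At the checkerboard it does not have $2a$, because $(\mathcal Te)^{(2a-1)}=\pm e$. Hence $R_a$ has index $2a$.

\medskip
\textbf{Hoeffding and Bergsma--Dassios.} For $D=\int E^2dC$, the influence function minus its value at $v=0$ is
$E(u,v)^2-2\int_{[u,1]\times[0,v]}E\,dC$.
At the checkerboard, with $v<1/2$, its left and right derivatives at $u=1/2$ are $2v^2$ and $-v^2$. So $D$ has index $1$. The same follows for $\tau^*$ from the identity $\tau^*=12D+24R$ \cite[Remark 1]{SDH}.

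\medskip
\textbf{Every index occurs.} Let $(U,V)$ and $(U',V')$ be independent with law $C$, and consider the rank parameter $\E[\mathbf 1(U<U')(U'-U)^{a-1}VV'^2]$. Its influence function is a polynomial in $v$, and its $a$th derivative in $u$ is
\[
(a-1)!\,\big\{(-1)^av\,\E(V^2\mid U=u)+v^2\,\E(V\mid U=u)\big\}.
\]
This is always bounded, and it is discontinuous at the checkerboard. The index is therefore $a$.

\medskip
For $r\ge2$, Theorem \ref{main} gives the following rates. The Laplace column corresponds to the error model of the Hot Jupiter analysis in \cite{BB}.
\begin{center}
\begin{tabular}{c|c|c|c}
parameter&index&bivariate Laplace errors&normal errors\\ \hline
$\tau,\ D,\ \tau^*$&$1$&$n^{-2/9}$&$(\log n)^{-1/2}$\\
$R$&$2$&$n^{-4/9}+n^{-r/(2r+2)}$&$(\log n)^{-1}$\\
$R_2$&$4$&$n^{-r/(2r+2)}$&$(\log n)^{-\min(4,r)/2}$\\
$\rho$&$\infty$&$n^{-r/(2r+2)}$&$(\log n)^{-r/2}$
\end{tabular}
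\end{center}
Under Laplace errors, $R_2$ thus detects every form of dependence and attains the best rate available to any rank parameter.

Finally, suppose that the marginals are known to be standard normal, with distribution function $F_0$, and that the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma<1$. The sample mean of $12\prod_{i=1}^2F_0(Z_{ji}/\sqrt{1-\sigma^2})-3$ is then unbiased for $\rho$ and has variance $O(1/n)$. In the same model the optimal rate for $\tau$ is $(\log n)^{-1/2}$, by Theorem \ref{known}.

\section{Proofs}\label{proofs}

We write $\|\nu\|$ for the total variation norm and $P_h$ for convolution with $h^{-1}K(\cdot/h)$ in every coordinate. Constants implied by $\lesssim$ do not depend on $n$, on the bandwidths or, in the upper bounds, on $\mu\in\cP_r$.

Call a sequence $u_n$ \emph{unresolvable} if for every $\eta>0$ there is $c>0$ such that, for large $n$, one can find two finite subsets of the model with the following properties. All values of $\theta$ on one subset exceed all values on the other by $cu_n$, and the two uniform mixtures of the laws of $(Z_1,\dots,Z_n)$ are within $\eta$ in total variation distance. Thresholding an estimator gives a test between the mixtures, so the minimax root mean squared error is then $\gtrsim u_n$.

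\begin{proof}[\bf Proof of Theorem \ref{main}]
The upper bound follows from Lemmas \ref{bias} and \ref{var}. By Lemma \ref{close} every term in \eqref{rate} is unresolvable, except possibly $n^{-2\ell/(4\beta+1)}$ when $2\le r<k$. In that case $\ell=r$ and $2\beta+1/2\le2r+2\beta-2$, so this term is dominated by the middle one.
\end{proof}

\subsection{Upper bounds}

Let $\nu_1,\dots,\nu_{m-1}$ be finite signed measures such that all marginals of the $|\nu_j|$ have bounded densities. Put
\[
I(z)=\int\kappa(z,\cdot)\,d\nu_1\cdots d\nu_{m-1},\qquad J(z)=I(z)-\sum_{i=1}^dI_i(z_i),
\]
where $I_i(x)=I(x,-\infty)$ in the notation $z=(x,y)$ of coordinate $i$. In the same notation let $\bar J_i(x)=\int J(x,y)K^{\otimes(d-1)}(y)\,dy$.

\begin{lemma}\label{deriv}
Fix a coordinate $i$, and let $f_j$ and $p_j$ be the densities of the $i$th marginals of $\nu_j$ and $|\nu_j|$. Then, in the sense of weak derivatives,
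\begin{equation}\label{d1}
|\partial_xI(x,y)|+|I_i'(x)|\lesssim\sum_jp_j(x)\prod_{l\ne j}\|\nu_l\| .
\end{equation}
Let $1\le q\le k_i$, suppose that the $f_j$ have $q-1$ bounded derivatives, and put $w_j(x)=\|\nu_j\|+\sum_{a=0}^{q-1}|f_j^{(a)}(x)|$. Then
\begin{equation}\label{dq}
|\partial_x^qJ(x,y)|\lesssim\prod_jw_j(x)+\sum_jp_j(x)\prod_{l\ne j}w_l(x).
\end{equation}
\end{lemma}

\begin{proof}
Disintegrate $\nu_j(dx,dy')=\nu_j(x,dy')\,dx$. The \emph{slice} $\nu_j(x,\cdot)$ has mass $f_j(x)$ and total variation $p_j(x)$. As a function of $x$, a pointed kernel $\lambda$ is a step function. It jumps at the $i$th coordinate of each free argument, by the amount $[\lambda]$. Write it as its value at $x=-\infty$ plus the sum of the jumps to the left of $x$, and integrate. Fubini's theorem shows that the integral is Lipschitz in $x$, with
\begin{equation}\label{jump}
\partial_x\int\lambda((x,y);\cdot)\prod_jd\nu_j=\sum_j\int[\lambda](x,y,y';\cdot)\,\nu_j(x,dy')\prod_{l\ne j}d\nu_l .
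\end{equation}
This gives \eqref{d1}. If $[\lambda]$ does not depend on $y'$, the $j$th summand equals $f_j(x)\int[\lambda]\prod_{l\ne j}d\nu_l$.

The function $J$ differs from $\int\lambda_0\prod_jd\nu_j$ by a function of $y$. By induction, for $a<k_i$ the $a$th derivative of this integral is a sum of boundedly many terms
\begin{equation}\label{terms}
\prod_{j\in S}f_j^{(a_j-1)}(x)\int\lambda_{|S|}((x,y);\cdot)\prod_{l\notin S}d\nu_l,\qquad a_j\ge1,\quad\sum_{j\in S}a_j=a .
\end{equation}
Take $a=q-1$ and differentiate once more, using \eqref{jump}. This gives \eqref{dq}.
\end{proof}

\begin{lemma}\label{bias}
We have $|\E\hat\theta-\theta(\mu)|\lesssim h^\ell+b^r\lesssim\gamma_n$.
\end{lemma}

\begin{proof}
We have $\E\hat\theta=\Theta(\bar\mu,\dots,\bar\mu)$, where
\[
\bar\mu=\E W_1=P_h\mu-\sum_i\{(P_h-P_b)F_i'\}(z_i)\prod_{l\ne i}K(z_l).
\]
The marginals of $\bar\mu$ are $P_bF_i'$. Hence, for $q=\ell$, the functions $p_j$ and $w_j$ of Lemma \ref{deriv} are uniformly bounded for both $\mu$ and $\bar\mu$. By telescoping, $\theta(\mu)-\E\hat\theta$ is a sum of $m$ terms $\int I\,d(\mu-\bar\mu)$, with $I$ built from copies of $\mu$ and $\bar\mu$. Each term equals
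\[
\int(J-P_hJ)\,d\mu+\sum_i\int\bar J_i\,(P_h-P_b)F_i'\,dx+\sum_i\int I_i\,(F_i'-P_bF_i')\,dx .
\]
All moments of $K$ of positive order vanish. Taylor's formula, applied in one coordinate at a time, and \eqref{dq} give $\|J-P_hJ\|_\infty\lesssim h^\ell$. In the other integrals we integrate by parts. By \eqref{d1} we have $\|\bar J_i'\|_1+\|I_i'\|_1\lesssim1$. By (A1) we have $\|F_i-P_bF_i\|_\infty\lesssim b^r$, and likewise for $h\le b$.
\end{proof}

\begin{lemma}\label{var}
We have $\operatorname{Var}\hat\theta\lesssim\gamma_n^2$.
\end{lemma}

\begin{proof}
Hoeffding's variance formula \cite{Hoe} gives
\begin{equation}\label{hoe}
(\operatorname{Var}\hat\theta)^{1/2}\lesssim\sum_{j=1}^mn^{-j/2}\big\|\Theta(W_1,\dots,W_j,\bar\mu,\dots,\bar\mu)\big\|_{L^2(\mathbb P)} .
\end{equation}
Under (G), $\|D_h\|_1$ is bounded by a multiple of the Sobolev norm of order $d$ of $\Phi_{D_h}$, which is $e^{O(h^{-2})}$. For large $A$ this is $O(n^{1/4})$, so \eqref{hoe} is $O(n^{-1/4})$.

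Now assume (OS). The choice of bandwidths gives
\begin{equation}\label{bw}
nh^{2\beta+1/2}\ge1,\qquad nb^{2r+2\beta-2}\ge1,\qquad nb^{r+2\beta-1/2}\ge1 .
\end{equation}
The third inequality is the first one if $r=1$, and it follows from the second one if $r\ge2$.

\emph{Dyadic pieces.} Let $T$ run through $1,2,4,\dots,1/h$. Put $L_1=D_1$ and $L_T=D_{1/T}-D_{2/T}$ for $T\ge2$. By (OS), the functions $t\mapsto T^{-\beta}\Phi_{L_T}(Tt)$ have derivatives of every order bounded uniformly in $T$. For $T\ge2$ they are supported in $1/2\le|t|_\infty\le2$. Thus $L_T(z)=T^{\beta+d}\tilde L_T(Tz)$, with $\tilde L_T$ in a bounded set of Schwartz functions. Using the Fourier multipliers $t_i^q/\sum_lt_l^{2q}$ we also obtain, for $T\ge2$ and each fixed $q$,
\begin{equation}\label{parts}
L_T=T^{-q}\sum_i\partial_i^qL_{T,i},\qquad\|L_{T,i}\|_1\lesssim T^\beta .
\end{equation}
Let $V_{j,T}=L_T(\cdot-Z_j)$ for $T\le1/b$, and $V_{j,T}=\Pi\{L_T(\cdot-Z_j)\}$ for $T>1/b$. Then $W_j=\sum_TV_{j,T}$. Put $\eta_T=n^{-1/2}T^\beta$, which is at most $1$ by \eqref{bw}. Each coordinate of $Z_j$ has a density bounded by $L$. Therefore any partial sum $\nu=n^{-1/2}\sum_{T'\le T}V_{j,T'}$ satisfies, in the notation of Lemma \ref{deriv} and uniformly in $x$,
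\begin{equation}\label{pieces}
\|\nu\|\lesssim\eta_T,\qquad\|p(x)\|_{L^2(\mathbb P)}\lesssim\eta_TT^{1/2},\qquad\|f^{(a)}(x)\|_{L^2(\mathbb P)}\lesssim n^{-1/2}b^{-\beta-a-1/2}.
\end{equation}
The last bound holds because the pieces above $1/b$ have zero marginals.

Expand the $j$th term of \eqref{hoe} according to the highest frequency $T$ that occurs and the first argument in which it occurs. For each $T$ this gives at most $j$ terms. In each of them one argument is a single piece $V_{l,T}$, and the other random arguments are independent partial sums up to $T$ or $T/2$. Let $R_{j,T}$ be $n^{-j/2}$ times the largest $L^2(\mathbb P)$ norm of these terms. Clearly $R_{j,1}\lesssim n^{-1/2}$.

\emph{The range $2\le T\le1/b$.} The term is $\int I(z)L_T(z-Z_l)\,dz$, with $I$ independent of $Z_l$. Integrate by parts, using \eqref{parts} with $q=1$, and apply Minkowski's inequality given $Z_l$. The factors in each product in \eqref{d1} are independent, so \eqref{pieces} yields
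\[
R_{1,T}\lesssim\eta_TT^{-1},\qquad R_{j,T}\lesssim\eta_T^2T^{-1/2}\quad(j\ge2).
\]
By \eqref{bw}, the sum over $T$ for $j\ge2$ is $\lesssim n^{-1}(\log n+b^{1/2-2\beta})\lesssim\gamma_n$. For $j=1$ and $\beta\ne1$ it is $\lesssim n^{-1/2}(1+b^{1-\beta})\lesssim\gamma_n$. For $j=1$ and $\beta=1$ it is $\lesssim n^{-1/2}\log n$, which suffices if $\ell=1$.

If $j=1$, $\beta=1$ and $\ell\ge2$, we instead bound the whole sum $\int I(z)(D_b-D_1)(z-Z_1)\,dz$. Split $I=J+\sum_iI_i$. By \eqref{parts} and \eqref{dq} with $q=2$, the part $J$ contributes $\lesssim\sum_TT^{-1}\lesssim1$. The Fourier transform of $M_i(D_b-D_1)$ is $O(|t|)$. By Plancherel's theorem and \eqref{d1}, the contribution of $I_i$ therefore has $L^2(\mathbb P)$ norm $\lesssim\|I_i'\|_2\lesssim1$. So this sum contributes $O(n^{-1/2})$ to \eqref{hoe}.

\emph{The range $1/b<T\le1/h$.} This range is empty unless $\ell\le r-1$. The piece $V_{l,T}$ has zero marginals, so the term equals
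\[
\int JV_{l,T}\,dz=\int\Big(J(z)-\sum_i\bar J_i(z_i)\Big)L_T(z-Z_l)\,dz .
\]
We integrate by parts, using \eqref{parts} with $q=\ell$. The bound \eqref{dq} does not depend on $y$, so it also holds for $\bar J_i^{(\ell)}$. For $a\le\ell-1\le r-2$, the last bound in \eqref{pieces} is at most $b^{1/2}$ by \eqref{bw}. Hence all factors $w$ in \eqref{dq} are bounded in $L^2(\mathbb P)$, and
\[
R_{j,T}\lesssim\eta_TT^{-\ell}(1+\eta_TT^{1/2})=n^{-1/2}T^{\beta-\ell}+n^{-1}T^{2\beta+1/2-\ell}.
\]
The first terms sum to $O(n^{-1/2})$ if $\beta<\ell$. Otherwise their sum is $\lesssim n^{-1/2}h^{\ell-\beta-1/4}\le h^\ell$. The second terms sum to $O(n^{-1}\log n+h^\ell)$. All these bounds are $O(\gamma_n)$.
\end{proof}

\subsection{Lower bounds}

Let $f_0$ be a normal density whose derivatives of orders $0,\dots,r-1$ are bounded by $L/2$. Let $\cB$ be the convex set of laws that have all marginals $f_0$ and dominate a positive multiple of $f_0^{\otimes d}$. We work in two settings. The first perturbs only the copula, and the second may also perturb a marginal.
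\begin{enumerate}
\item[(I)] The coordinate $i$ has $k_i<\infty$. We put $q=k_i$ and $\lambda=\lambda_{q-1}$.
\item[(II)] The coordinate $i$ is one in which $[\kappa]$ depends on $y'$. We put $q=1$ and $\lambda=\kappa$.
\end{enumerate}
Setting (II) is always available. Indeed, $[\kappa]$ is antisymmetric in $(y,y')$ because $\kappa$ is symmetric. If it does not depend on $y'$, it therefore vanishes. If it vanished in every coordinate, $\kappa$ would be invariant under all exchanges of adjacent ranks, and $\theta$ would be constant.

In either setting define the bounded continuous function
\[
B_\mu(x;\phi,\chi)=\int[\lambda](x,y,y';\cdot)\,\phi(y)\chi(y')\,dy\,dy'\,d\mu^{m-q-1}.
\]

\begin{lemma}\label{nondeg}
There are $x_0\in\R$, a law $\mu_0\in\cB$ with a continuous density, and $\phi,\chi\in C_c^\infty(\R^{d-1})$ such that $B_{\mu_0}(x_0;\phi,\chi)\ne0$ and $\int\chi=0$. In setting (I) we may also take $\int\phi=0$.
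\end{lemma}

\begin{proof}
Let $p=m-q-1$. There are $x_0,y,y',y''$, with $y$ not tied with $y'$ or $y''$, such that the symmetric function
\[
[\lambda](x_0,y,y';\cdot)-[\lambda](x_0,y,y'';\cdot)
\]
is a nonzero constant near some configuration $(z^1,\dots,z^p)$. Take smooth probability densities $\mu_1,\dots,\mu_p$ concentrated near these points, and a normal density $\mu_{p+1}$. The integral of the function against $(\sum_jt_j\mu_j)^p$ is a homogeneous polynomial in $t$ in which $t_1\cdots t_p$ has a nonzero coefficient. So it is nonzero for some positive weights with sum $1$. Increasing transformations of the coordinates, applied also to $x_0,y,y',y''$, turn the marginals of this mixture into $f_0$. Mixing in a small multiple of $f_0^{\otimes d}$ gives $\mu_0$.

Let $\chi$ be the difference of narrow probability densities at $y'$ and $y''$, and let $\phi$ be a narrow probability density at $y$. In setting (I), $\lambda_0$ and all its successive jumps vanish at $y=-\infty$. We may therefore subtract from $\phi$ a probability density located sufficiently near $-\infty$.
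\end{proof}

Fix an integer $N>q$, with $N\ge2\beta+1$ under (OS). From now on $h$ denotes the scale of a perturbation. Put
\[
U(x)=\begin{cases}\sum_{0\le a<n_h}\zeta_a\,\xi\big((x-x_0)/h-a\big)&\text{under (OS)},\\
e^{-A(x-x_0)^2}\cos(x/h)&\text{under (G)},\end{cases}
\qquad s_j=h^jU^{(j)} .
\]
Here $0\ne\xi\in C_c^\infty(0,1)$, $\zeta_a=\pm1$ and $n_h=\lfloor c_1/h\rfloor$. We choose $c_1$ so small that $B_{\mu_0}(\cdot\,;\phi,\chi)$ has no zero in $[x_0,x_0+c_1]$. We choose $A$ so large that $|s_j|\lesssim f_0$ for each $j$ and
$\int f_0^{q-1}B_{\mu_0}(x;\phi,\chi)e^{-2A(x-x_0)^2}dx\ne0$.
In both cases $|s_j|\lesssim f_0$, the products $s_js_l$ do not depend on $\zeta$, and
\begin{equation}\label{nonzero}
\liminf_{h\to0}\Big|\int f_0^{q-1}(x)B_{\mu_0}(x;\phi,\chi)s_N(x)^2dx\Big|>0 .
\end{equation}
Under (G) this uses the Riemann--Lebesgue lemma. Let $\omega=1$ in setting (I) and $\omega=h^{r-1}$ in setting (II), and define
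\[
\mu_\zeta^\pm=\mu_0+\delta\,s_N\otimes\chi\pm\delta\omega\,s_{N+q}\otimes\phi .
\]
For small fixed $\delta>0$ these are probability laws that dominate $\mu_0/2$. In setting (I) all their marginals are $f_0$. In setting (II) one marginal density changes by $\pm\delta h^{r-1}s_{N+1}\int\phi$, whose derivatives up to order $r-1$ are $O(\delta)$. So $\mu_\zeta^\pm\in\cP_r$.

\begin{lemma}\label{sep}
For small $h$ we have $|\theta(\mu_\zeta^+)-\theta(\mu_\zeta^-)|\gtrsim\delta^2\omega h^q$. If $\omega=1$, then each of $\theta(\mu^+_\zeta)$ and $\theta(\mu^-_\zeta)$ varies with $\zeta$ by only $o(h^q)$.
\end{lemma}

\begin{proof}
Call $s_N\otimes\chi$ and $s_{N+q}\otimes\phi$ the perturbations. Each has the form $\pi=s_{j+q}\otimes\phi_1$ with $j\ge1$. Integration by parts gives
\begin{equation}\label{pivot}
\Theta(\pi,\nu_1,\dots,\nu_{m-1})=(-h)^q\int s_j(x)\phi_1(y)\,\partial_x^q\tilde I(x,y)\,dx\,dy .
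\end{equation}
Here $\tilde I=I$ in setting (II). In setting (I) we take $\tilde I=J$, which is allowed because $\pi$ has zero marginals. Let each $\nu_l$ be $\mu_0$ or a perturbation.

If all $\nu_l$ equal $\mu_0$, then $\int\phi_1\partial_x^q\tilde I\,dy$ is a fixed bounded function of $x$. Approximate it in $L^1(f_0)$ by smooth compactly supported functions, and use $|s_j|\lesssim f_0$ and $s_j=hs_{j-1}'$. This shows that \eqref{pivot} is $o(h^q)$, uniformly in $\zeta$.

Otherwise we compute $\partial_x^q\tilde I$ from \eqref{terms} and \eqref{jump}. No perturbation belongs to the set $S$ in a nonzero term \eqref{terms}: in setting (I) its marginal is zero, and in setting (II) there is only one differentiation. In each resulting term, at most one perturbation enters through its slice, and any other is integrated against a kernel. In the $i$th coordinate of that argument the kernel is a bounded step function with at most $m$ jumps. The primitives of $s_N$ and $s_{N+q}$ are $O(h)$, so such a term is $O(h)$. Consequently \eqref{pivot} is $O(h^{q+1})$ if two or more of the $\nu_l$ are perturbations. If exactly one is, say $s_l\otimes\phi_2$, only the terms in which it enters through its slice with $|S|=q-1$ remain, and \eqref{pivot} equals
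\[
\frac{(m-2)!}{(m-q-1)!}(-h)^q\int f_0^{q-1}(x)B_{\mu_0}(x;\phi_1,\phi_2)\,s_j(x)s_l(x)\,dx+O(h^{q+1}).
\]
This integral does not depend on $\zeta$, so the second claim follows by expanding $\theta(\mu_\zeta^\pm)$ multilinearly. Every term that survives in $\theta(\mu_\zeta^+)-\theta(\mu_\zeta^-)$ contains $\omega s_{N+q}\otimes\phi$. Hence this difference is
\[
\frac{2\,m!}{(m-q-1)!}\,\delta^2\omega(-h)^q\int f_0^{q-1}B_{\mu_0}(x;\phi,\chi)s_N^2\,dx+o(\omega h^q),
\]
and \eqref{nonzero} gives the first claim.
\end{proof}

\begin{lemma}\label{close}
The following sequences are unresolvable in $\cP_r$.
\begin{enumerate}
\item[(a)] $n^{-1/2}$.
\item[(b)] Under (OS): $n^{-2k/(4\beta+1)}$ if $k<\infty$, and $n^{-2/(4\beta+1)}$ if $r=1$.
\item[(c)] Under (OS): $n^{-r/(2r+2\beta-2)}$.
\item[(d)] Under (G): $(\log n)^{-k/2}$ if $k<\infty$, and $(\log n)^{-r/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
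(a) There is a segment $(\mu_t)_{0\le t\le1}$ in $\cB$ on which $\theta$ is a nonconstant polynomial in $t$. Choose $t\in(0,1)$ at which its derivative is nonzero. The $\chi^2$ divergence of $\mu_{t+u}$ from $\mu_t$ is $O(u^2)$, and adding errors cannot increase it. Take $u=\delta n^{-1/2}$.

For (b) and (c) let $g_0=\mu_0*\psi$. We first show that, for either perturbation $\pi=s_j\otimes\phi_1$ and for arbitrary \emph{real} coefficients $\zeta_a$,
\begin{equation}\label{chi}
\int(\pi*\psi)^2/g_0\lesssim h^{2\beta+1}\sum_a\zeta_a^2 .
\end{equation}
Let $\Omega$ be a fixed compact set that contains the $1$-neighbourhood of the support of $\pi$. On $\Omega$, the function $g_0\gtrsim f_0^{\otimes d}*\psi$ is bounded below. Since $j\ge N\ge\beta$, Plancherel's theorem gives
\[
\|\pi*\psi\|_2^2\lesssim h^{2\beta}\int|ht|^{2j-2\beta}|\Phi_U(t)|^2dt\lesssim h^{2\beta}\big(\|s_0\|_2^2+\|s_j\|_2^2\big)\lesssim h^{2\beta+1}\sum_a\zeta_a^2 .
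\]
Outside $\Omega$ we use $|\pi*\psi|\lesssim g_0\max_a|\zeta_a|$ together with
\[
\int_{\Omega^c}|\pi*\psi|\lesssim h^j\max_a|\zeta_a|\int_{|z|\ge1}|\partial_x^j\psi| .
\]
The last integral is finite, because by (OS) the distribution $|z|^{2p}\partial_x^j\psi$ has an integrable Fourier transform for all large integers $p$. As $j\ge2\beta+1$, this proves \eqref{chi}.

(b) Use setting (I) with $k_i=k$, or setting (II) if $r=1$. In both cases $\omega=1$. By Lemma \ref{sep}, the families $\{\mu_\zeta^+\}$ and $\{\mu_\zeta^-\}$ are separated by a multiple of $h^q$. Fix the sign and write $\mu_\zeta^\pm*\psi=g_0+\sum_a\zeta_ae_a$. By \eqref{chi}, the matrix $\Gamma_{aa'}=\int e_ae_{a'}/g_0$ has operator norm $\lesssim\delta^2h^{2\beta+1}$. Let $\zeta,\zeta'$ be independent uniform sign vectors. The second moment of the likelihood ratio of the mixture with respect to $g_0^{\otimes n}$ is
\[
\E(1+\zeta^\top\Gamma\zeta')^n\le\E e^{n\zeta^\top\Gamma\zeta'}\le e^{n^2n_h\|\Gamma\|^2/2}\le e^{O(\delta^4n^2h^{4\beta+1})}.
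\]
For $h=n^{-2/(4\beta+1)}$, both mixtures are thus within $O(\delta^2)$ of $g_0^{\otimes n}$ in total variation.

(c) Use setting (II) with one fixed $\zeta$. The separation is of order $h^r$. By \eqref{chi}, the $\chi^2$ divergence between $\mu^+_\zeta*\psi$ and $\mu_\zeta^-*\psi$ is $\lesssim\delta^2h^{2r+2\beta-2}$. Take $h=n^{-1/(2r+2\beta-2)}$.

(d) Settings (I) and (II) give separations of order $h^k$ and $h^r$. The law $\psi$ has a convolution factor $\varphi*\varphi$ acting in the $i$th coordinate, where $\varphi$ is a univariate normal density. Hence, for either perturbation,
\[
\|\pi*\psi\|_1\lesssim\|U*\varphi\|_1\|\varphi^{(j)}\|_1\lesssim e^{-c/h^2},
\]
where the last step is an explicit Gaussian integral. If $h$ is a small multiple of $(\log n)^{-1/2}$, this is $o(1/n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{known}]
Lemma \ref{close}(a) and setting (I) leave the marginals unchanged, and they work for any normal density $f_0$. This gives the lower bounds. Under (G) the upper bound is Theorem \ref{main} with $r=k$.

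Under (OS) let $\ell=\min(k,\lceil\beta\rceil+1)$, drop the middle term from \eqref{rate}, and use
\[
W_j=\Pi\{D_h(\cdot-Z_j)\}+\sum_if_0(z_i)\prod_{l\ne i}K(z_l).
\]
The proof of Lemma \ref{bias} applies with the identity in place of $P_b$. In the proof of Lemma \ref{var}, add the deterministic sum to the piece with $T=1$. That piece then has marginals $f_0$, and all other pieces have zero marginals. So the factors $w$ are bounded, and the argument for the range $T>1/b$ covers all $T\ge2$.
\end{proof}

\subsection{The index}

\begin{proof}[\bf Proof of Theorem \ref{structure}]
(a) We have $I_C(x,y)-I_C(x,0)=\int\lambda_0\,dC^{m-1}$. By \eqref{jump}, for $a<k_i$ its $a$th derivative on $(0,1)$ is a positive multiple of the Lipschitz function $\int\lambda_a\,dC^{m-1-a}$, or zero if $a\ge m$. This proves one direction.

Let $q=k_i<\infty$. Then the $q$th derivative is a positive multiple of
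\begin{equation}\label{top}
\int[\lambda_{q-1}](x,y,y';\cdot)\,C(x,dy')\,dC^{m-q-1}.
\end{equation}
Transport Lemma \ref{nondeg} to the unit cube. We obtain a copula $C$ whose density is continuous and bounded below, a point $(x_0,y)$, and a bounded function $\chi$ with $\int\chi=0$, such that \eqref{top} is nonzero at $x_0$ when the slice is replaced by $\chi$. The slices of $C$ are continuous in total variation by Scheff\'e's lemma. Add $\delta s(x)\chi(y')$ to the density, where $s$ is a step function with mean zero and a jump at $x_0$. For small $\delta$ the result is a copula for which \eqref{top} jumps at $x_0$. This proves the converse.

(b) Let $k=\infty$, and let $C,C'$ be signed measures on the cube with uniform marginals that are linear combinations of copulas. By telescoping, $\theta(C)-\theta(C')$ is a sum of terms $\int J\,d(C-C')$. By \eqref{terms}, $\partial_i^mJ=0$ in the open cube for all $i$, so $J$ is a polynomial of degree less than $m$ in each variable. Hence $\theta(C)=\theta(C')$ whenever the moments with all $a_i<m$ agree. Choose copulas $C_0,\dots,C_p$ whose vectors of these moments form an affine basis for the moment vectors of all copulas. Then $\theta(C)=\theta(\sum_jt_jC_j)$, where the $t_j$ are affine functions of the moments of $C$. The right side is a polynomial in the $t_j$.

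Conversely, the influence function of a polynomial in the moments is a polynomial in $z$, up to terms that depend on one coordinate only. So $k=\infty$ by (a).

(c) Let $P$ be a Legendre polynomial on $[0,1]$ of high degree. The copula with density $1+\delta P(z_1)P(z_2)$ shares any prescribed finite set of moments with the independence copula. Now apply (b).
\end{proof}

\subsection{Relevant hypotheses}

\begin{proof}[\bf Proof of Corollary \ref{tests}]
The first part is Chebyshev's inequality. For the second part, fix a compact interval in the interior of the range of $\theta$. It suffices to show that it contains only finitely many exceptional $\Delta$. We use the construction in Lemma \ref{close} that gives the largest term of $\gamma_n$.

Choose a segment $(\mu_t)$ in $\cB$ along which $\theta$ passes from below the interval to above it. After mixing one endpoint with a small multiple of the law of Lemma \ref{nondeg}, the polynomial $t\mapsto B_{\mu_t}(x_0;\phi,\chi)$ is not identically zero. Discard the finitely many values of $\theta$ at its zeros and at the zeros of $d\theta(\mu_t)/dt$. Let $\Delta=\theta(\mu_{t_0})>0$ be any other value in the interval.

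If $\gamma_n=n^{-1/2}$, compare $t_0$ with $t_0\pm\delta n^{-1/2}$. Otherwise use $\mu_t$ as the base law. The estimates in Lemmas \ref{sep} and \ref{close} hold uniformly for $t$ near $t_0$, because the former concern polynomials in $t$ of bounded degree and the latter use only $\mu_t\gtrsim f_0^{\otimes d}$. The perturbations change $\theta$ by $O(h)$. By the intermediate value theorem we can therefore choose $t=t_n$ near $t_0$ such that $\Delta$ is the midpoint of $\theta(\mu_\zeta^+)$ and $\theta(\mu_\zeta^-)$ for one $\zeta$. One family then lies in $H_0(\Delta)$, and the other has $\theta\ge\Delta+c\gamma_n$. For small $\delta$ the mixtures are within $\alpha'-\alpha$ in total variation.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{clt}]
We have $H_{jl}=H(Z_j-Z_l)$, where $H=(\sgn\otimes\sgn)*Q_h$ and $\Phi_{Q_h}=|\Phi_{D_h}|^2$. As in Lemma \ref{var},
\[
Q_h(z)=\sum_{T\le1/h}T^{2\beta+2}\tilde Q_T(Tz),
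\]
with $\tilde Q_T$ in a bounded set of Schwartz functions and $\int\tilde Q_T=0$ for $T\ge2$. The function $\sgn\otimes\sgn$ is constant on the open ball of radius $\min_i|z_i|$ around $z$. So $|H(z)|\lesssim\sum_T\sum_iT^{2\beta}(1+T|z_i|)^{-2}$, and
\begin{equation}\label{H}
\sup|H|\lesssim h^{-2\beta},\qquad\sup_z\E|H(z-Z_1)|\lesssim h^{1-2\beta}.
\end{equation}

\emph{The variance.} By \eqref{H}, $v=\E H_{12}^2\lesssim h^{1-4\beta}$. For the reverse inequality let $g$ be the density of $Z_1$. The density of $Z_1-Z_2$ dominates the autocorrelation of $\min(g,1)$, which is continuous and positive at $0$. It is thus bounded below on some square $[-2c,2c]^2$. Put $G_h=\sgn*M_1(Q_h-Q_1)$. By the rapid decay of the $\tilde Q_T$, we have $H(z)=G_h(z_1)+O(1)$ for $z_2\ge c$, and $\int_{|x|>c}G_h^2=O(1)$. By Plancherel's theorem,
\[
\int G_h^2\gtrsim\int_2^{1/h}t^{4\beta-2}dt\gtrsim h^{1-4\beta}.
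\]
Hence $v\asymp h^{1-4\beta}$. Put $s^2=v/\binom n2$, so that $s\asymp n^{-1}h^{1/2-2\beta}$.

\emph{Bias and linear term.} By Lemma \ref{bias} the bias is $O(h)$. By \eqref{parts} and \eqref{d1},
\[
\sup_z|\E H(z-Z_1)|\lesssim\sum_{T\le1/h}T^{\beta-1}\lesssim h^{3/4-\beta}.
\]
So the linear term of the Hoeffding decomposition has standard deviation $O(n^{-1/2}h^{3/4-\beta})$. Both quantities are $o(s)$, because $nh^{2\beta+1/2}\to0$.

\emph{Degenerate term.} Let $\tilde H$ be the degenerate part of the kernel. It obeys the bounds \eqref{H}, and $\E\tilde H^2=v(1+o(1))$. Put $G(z,z')=\E\tilde H(z,Z_1)\tilde H(z',Z_1)$. Hall \cite[Theorem 1]{Hall} shows that $\sum_{j<l}\tilde H(Z_j,Z_l)$ is asymptotically normal with mean zero and variance $n^2\E\tilde H^2/2$, provided that
\[
\frac{\E G(Z_1,Z_2)^2+n^{-1}\E\tilde H^4}{(\E\tilde H^2)^2}\longrightarrow0 .
\]
By \eqref{H} we have $\sup|G|\lesssim h^{1-4\beta}$, $\E|G|\lesssim h^{2-4\beta}$ and $\E\tilde H^4\lesssim h^{1-8\beta}$. The ratio is therefore $O(h+1/(nh))$. This tends to zero, since $nh\ge nh^{2\beta-1/2}\to\infty$.

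Finally, $\hat s^2/s^2$ has mean $1$ and variance $\lesssim\E H_{12}^4/(nv^2)\lesssim1/(nh)$. Slutsky's lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB} P. Bastian and N. Bissantz (2025). Detecting relevant dependencies under measurement error with applications to the analysis of planetary system evolution. arXiv:2504.05055.
\bibitem{BR} P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem{BM} L. Birg\'e and P. Massart (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\bibitem{But} C. Butucea (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
\bibitem{EZ} C. Even-Zohar (2020). Patterns in random permutations. \emph{Combinatorica} 40, 775--804.
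\bibitem{Fan} J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem{Hall} P. Hall (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\bibitem{HL} P. Hall and S. N. Lahiri (2008). Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.} 36, 2110--2134.
\bibitem{HM} P. Hall and J. S. Marron (1987). Estimation of integrated squared density derivatives. \emph{Statist. Probab. Lett.} 6, 109--115.
\bibitem{Hoe} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem{KNS} T. Kitagawa, M. Nybom and J. Stuhler (2018). Measurement error and rank correlations. cemmap working paper CWP28/18.
\bibitem{Pensky} M. Pensky (2014). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. arXiv:1411.1660.
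\bibitem{SDH} H. Shi, M. Drton and F. Han (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika} 109, 317--333. arXiv:2008.11619.
\bibitem{SC} L. A. Stefanski and R. J. Carroll (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\bibitem{SL} H. J. Sussmann and W. Liu (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{Proc. 30th IEEE Conference on Decision and Control}, 437--442.
\end{thebibliography}

\end{document}
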